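# How to Compete with the Optimal Sensitively Private Anomaly Identifier in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensitive privacy lets a curator report whether a record is a $(\beta,r)$-anomaly while protecting the normal records. The efficient mechanism of Asif, Papakonstantinou, and Vaidya can be exponentially less accurate than the optimal one. How much of this gap can be closed in polynomial time?

We give mechanisms that keep the same privacy guarantee and never err more often than theirs. We say that a mechanism has *stretch* $c$ if it is as accurate as the optimal mechanism for radius $cr$ whenever fewer than $\beta-k$ records lie within distance $cr$ of the query, where $k$ is the sensitivity parameter.

We make three contributions. First, we achieve stretch $8/3$ in every geodesic metric space using only pairwise distances. No mechanism that uses only these distances and works in all such spaces does better, whatever its running time. Second, the same mechanism has stretch $2$ under the maximum norm. This is optimal when the dimension and the privacy parameter are part of the input, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Third, in Euclidean space of any dimension, we achieve stretch $1+\eta$ in expected polynomial time for every fixed $\eta>0$. This last guarantee is for databases within a public size bound $N$, up to a factor $e^{\varepsilon\eta}$ in the error and an error floor exponentially small in $N$. Euclidean stretch $1$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

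**KEYWORDS:** privacy; anomaly identification; sensitive privacy; instance optimality

## 1 INTRODUCTION

A record is a $(\beta,r)$-anomaly if it is in the database and at most $\beta$ records lie within distance $r$ of it [12]. Differential privacy cannot identify such records accurately, because deleting one record can change the answer. Asif, Papakonstantinou, and Vaidya [3] therefore introduced $(\varepsilon,k)$-sensitive privacy (SP), which protects the records that are normal or become normal after $k$ changes.

Their main result [3, Theorem 4.6] is an efficient SP mechanism $U_{\lambda_k}$. For a non-sensitive query $i$ with $B$ records within distance $r$, it errs with probability at most
$$e^{-\varepsilon(\beta+1-k-B)}.\tag{1}$$
We strengthen this theorem and determine how close an efficient mechanism can get to the optimum.

### 1.1 Why is the known guarantee not enough?

The mechanism $U_{\lambda_k}$ looks only at the ball around the query. It treats a record at distance $2r$ from the rest of the data exactly like one at distance $100r$.

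The optimal error is about $e^{-\varepsilon\Delta}$, where $\Delta$ is the number of protected changes needed to flip the answer. The value of $\Delta$ can be arbitrarily larger than the exponent in (1). Its computation is described as difficult in [3], where only the local bound $\lambda_k$ is derived.

In high dimension this difficulty is real: deciding whether $\Delta$ is finite already requires deciding whether some ball of radius $r$ holds $\beta-k$ records. We therefore compare an efficient mechanism with the optimal mechanism for a larger radius $cr$. Only this benchmark changes. The query and the privacy guarantee still use radius $r$.

### 1.2 What can be achieved in polynomial time?

The table lists our results. Stretch concerns queries with fewer than $\beta-k$ records within distance $cr$ (Definition 3.4).

| Space | Stretch achieved | Lower bound |
|---|---|---|
| Any geodesic space | $8/3$ | $8/3$, for mechanisms that see only pairwise distances and work in all geodesic spaces |
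| $\ell_\infty^D$ | $2$ | $2$, if $D$ and $\varepsilon$ are inputs and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| $\ell_2^D$ | $1+\eta$, with the qualifications below | stretch $1$ is impossible if $D$ is an input and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |

The Euclidean mechanism is private on all databases. Its accuracy guarantee needs a public bound $N$ on the database size, loses a factor $e^{\varepsilon\eta}$, and caps $\Delta$ at $N$.

Both of our mechanisms are at least as accurate as $U_{\lambda_k}$ on every database. For a concrete gain, let $\beta-k\ge2$, and suppose the query occurs once and is at distance at least $\rho>r$ from all other records. In any metric space, our first mechanism errs with probability at most $e^{-\varepsilon(\beta-k)(\rho/r-1)}$, whereas (1) stays at $e^{-\varepsilon(\beta-k)}$.

### 1.3 How is privacy kept exact?

An ordinary approximation of $\Delta$ is not enough. Privacy requires the estimate to change by at most one when a protected record is inserted. If data points serve as candidate ball centers, a new record is also a new center, and this can change the estimate by much more.

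Our first construction accepts a center only if it belongs to a core of the graph of nearby records. A new record can then always be exchanged for an old neighbor at unit cost.

Our second construction uses a random projection, which occasionally destroys the relation between neighboring databases. The *expectation* of the resulting estimate is still Lipschitz. We flip the answer with exactly the probability that this expectation prescribes, without computing it.

## 2 PRELIMINARIES AND NOTATION

**Databases.** Let $(\mathcal X,d)$ be a metric space, whose points we call *sites*. It is *geodesic* if any two sites are joined by a path whose length equals their distance. Every normed space is geodesic.

A database $x$ is a finite multiset of sites. It has $|x|$ records, of which $x_j$ are at site $j$, and $x+e_j$ has one more record at $j$. Copies count as distinct records. We write $B_x(u,\rho)$ for the number of records within distance $\rho$ of $u$, and $z_+=\max(z,0)$.

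**Queries.** Fix $\varepsilon>0$, $r>0$, integers $\beta>k\ge1$, and a query $i\in\mathcal X$. Put $t=\beta-k$. The correct answer is $g(x)=1$ if $x_i>0$ and $B_x(i,r)\le\beta$, and $g(x)=0$ otherwise. (For $k\ge\beta$, sensitive privacy is differential privacy, which [3] treats optimally.)

**Sensitive privacy.** By [3, Lemma A.2], $j$ is $k$-sensitive for $x$ exactly when $B_x(j,r)\ge t+1$. Call $j$ *open* for $x$ if $B_x(j,r)\ge t$. The edges of the sensitive neighborhood graph $G_S$ are then the pairs $\{x,x+e_j\}$ with $j$ open for $x$.

*Definition 2.1 (sensitive privacy [3]).* A mechanism $M$ with outputs in $\{0,1\}$ is $(\varepsilon,k)$-SP if $P(M(x)=a)\le e^\varepsilon P(M(y)=a)$ for all neighbors $x,y$ in $G_S$ and both outputs $a$.

The *error* of $M$ on $x$ is $P(M(x)\ne g(x))$. We call $M$ *proper* if its error is at most $1/2$ on every database.

**The optimal mechanism.** Let $\Delta_r(x)\in[1,\infty]$ be the distance in $G_S$ from $x$ to a database with the opposite answer. We write $\Delta_\rho$ for the same quantity with radius $\rho$ in place of $r$. Put
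$$\mathcal E(\lambda)=\frac{e^{-\varepsilon(\lambda-1)}}{1+e^\varepsilon}\le e^{-\varepsilon\lambda},\qquad \mathcal E(\infty)=0 .$$
As in [3], $U_\lambda$ outputs the wrong answer on $x$ with probability $\mathcal E(\lambda(x))$. A function $\lambda$ is *1-Lipschitz* if $\lambda(x)\le\lambda(y)+1$ for all ordered pairs of neighbors.

**Claim 1** (known [2, 3, 7]).

(a) *If $\lambda\ge1$ is 1-Lipschitz and equals $1$ at both ends of every edge on which $g$ changes, then $\lambda\le\Delta_r$ and $U_\lambda$ is proper and $(\varepsilon,k)$-SP.*

(b) *Every proper $(\varepsilon,k)$-SP mechanism has error at least $\frac12e^{-\varepsilon\Delta_r(x)}$ on $x$.*

Appendix A.1 recalls the proof. By the claim, $U_{\Delta_r}$ is within a factor two of every proper SP mechanism on every database. We call it the *optimal mechanism*.

Running times count arithmetic operations, roundings, and exact draws from Bernoulli and Poisson distributions.

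## 3 SURPLUS AND STRETCH

We split the exponent into a local part and a part that depends on the rest of the data. With $B=B_x(i,r)$, the local part is
$$\mu_r(x)=\begin{cases}1+(t-B)_+ & x_i=0,\ B<\beta,\\ 2+B-\beta & x_i=0,\ B\ge\beta,\\ \min\{\beta+1-B,\ x_i+(t-B+x_i)_+\} & x_i>0,\ B\le\beta,\\ B-\beta & x_i>0,\ B>\beta.\end{cases}\tag{2}$$
For $B\le t$ this becomes
$$\mu_r(x)=t-B+\begin{cases}1&x_i=0,\\ \min(k+1,2x_i)&x_i>0.\end{cases}\tag{3}$$
The function $\lambda_k$ of [3] equals $t-B+\min(k+1,x_i+1)$ when $B\le t$. When $B>t$, it is (2) with the terms $(\cdot)_+$ deleted. Hence $\mu_r\ge\lambda_k$ everywhere.

*Definition 3.1 (surplus).* A function $b$ from databases to $[0,\infty]$ is a *surplus* if

- (S1) $b(x)=0$ whenever some site within distance $r$ of $i$ is open for $x$, and
- (S2) $b$ is 1-Lipschitz.

**Lemma 3.2.** *If $b$ is a surplus, then $\mu_r+b\le\Delta_r$, and $U_{\mu_r+b}$ is proper and $(\varepsilon,k)$-SP. Its error is at most that of $U_{\lambda_k}$ on every database.*

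The reason is that $\mu_r$ and $b$ never change on the same edge. The proof is in Appendix A.2.

Next we describe the benchmark. A *$\rho$-chain* for $x$ is a sequence of sites $u_0=i,u_1,\dots,u_K$, with $K\ge1$, such that $d(u_{l-1},u_l)\le\rho$ for all $l$ and $B_x(u_K,\rho)\ge t$. Its cost is
$$\sum_{l=1}^K\bigl(t-B_x(u_l,\rho)\bigr)_+ .$$
Let $W_\rho(x)$ be the least cost of a $\rho$-chain, with $\min\emptyset=\infty$ here and below.

**Lemma 3.3.** *If $B_x(i,\rho)<t$, then $\Delta_\rho(x)=\mu_\rho(x)+W_\rho(x)$.*

This elementary lemma, proved in Appendix A.3, serves only to state the problem geometrically. It does not yield an efficient algorithm, since chains range over all of $\mathcal X$.

*Definition 3.4 (stretch).* For $c\ge1$, a mechanism has *stretch $c$* if its error is at most $\mathcal E(\Delta_{cr}(x))$ on every $x$ with $B_x(i,cr)<t$.

On these databases the correct answers for radii $r$ and $cr$ agree, and $\mu_r\ge\mu_{cr}$ by (3). Lemma 3.3 therefore gives the following.

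**Claim 2.** *If $b$ is a surplus and $b\ge W_{cr}$, then $U_{\mu_r+b}$ has stretch $c$.*

## 4 PRIVACY MECHANISM CONSTRUCTIONS

We now give two surplus functions that lead to efficient mechanisms. In the constructions and their proofs, distances are scaled so that $r=1$.

### 4.1 Construction: SP-mechanism from pairwise distances

For $h\ge1$, a nonempty set $C$ of records is *$h$-cohesive* if each of its members is within distance $2$ of at least $h$ members of $C$, itself included. Any $h$ records in a ball of radius $1$ are $h$-cohesive. Cohesive sets are easy to find, although dense balls are not.

Add a virtual point $o$ with $d(o,v)=d(i,v)+1$ for all $v\in\mathcal X$. The triangle inequality still holds.

*Definition 4.1 (route).* A *route* for $x$ starts at $p_0=o$ and has $L\ge1$ steps. Step $l$ consists of an integer length $s_l\ge1$, an integer $h_l\in[1,t]$, an $h_l$-cohesive set $C_l$, and an *anchor* $p_l\in C_l$. We require $h_L=t$ and, for every $q\in C_l$,

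- (R1) $d(q,p_{l-1})\le s_l+2$;
- (R2) $d(q,p_{l-2})\le2(s_{l-1}+s_l)$ if $l\ge2$.

Step $l$ costs $ts_l-h_l\ge0$. Let $H(x)$ be the least total cost of a route.

**Construction 1.** $U_{\mu_r+H}$

1. Input $x$.
2. Compute $\mu_r(x)$ and $H(x)$.
3. Return $1-g(x)$ with probability $\mathcal E(\mu_r(x)+H(x))$, and $g(x)$ otherwise.

**Lemma 4.2.** *In every metric space, $H$ is a surplus. It can be computed in $O(|x|^5)$ operations from the distances among $i$ and the records.*

**Lemma 4.3.** *In a geodesic space, $H\ge W_{8r/3}$. In $\ell_\infty^D$, $H\ge W_{2r}$.*

Lemma 4.2 rests on the exchange argument from Section 1.3. For Lemma 4.3, we turn a route into a chain. In a geodesic space we discard alternate positions along the route and spend two sites on each position that remains. The proofs are in Appendices A.4 and A.5.

**Theorem 4.4** (accuracy and privacy of $U_{\mu_r+H}$). *In every metric space, Construction 1 is proper and $(\varepsilon,k)$-SP, runs in $O(|x|^5)$ operations given the pairwise distances, and never has larger error than $U_{\lambda_k}$. Moreover:*

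(a) *It has stretch $8/3$ if the space is geodesic.*

(b) *It has stretch $2$ in $\ell_\infty^D$, for every $D$.*

(c) *If $i$ is not $k$-sensitive for $x$, its error is at most*
$$e^{-\varepsilon(\beta+1-k-B_x(i,r)+H(x))}.$$

(d) *If $t\ge2$, $x_i=1$, and all other records are at distance at least $\rho>r$ from $i$, its error is at most $e^{-\varepsilon t(\rho/r-1)}$.*

The general assertions follow from Lemmas 3.2 and 4.2. Parts (a) and (b) follow from Lemma 4.3 and Claim 2, and (c) follows from (3). Part (d) is proved in Appendix A.6.

### 4.2 Construction: SP-mechanism for Euclidean data

Let $\mathcal X=\ell_2^D$. Fix $\eta\in(0,1]$ and a public integer $N\ge1$, and put
$$\alpha=\frac\eta8,\qquad \delta=\frac{\eta}{3N^2},\qquad m=\Bigl\lceil \frac{12}{\alpha^{2}}\ln\frac{6N^2}{\delta}\Bigr\rceil .$$
Let $\Pi$ be an $m\times D$ matrix with independent uniform entries in $\{\pm1/\sqrt m\}$. We call $\Pi$ *faithful* for $x$ if it multiplies every distance among $i$ and the records of $x$ by a factor in $[1-\alpha,1+\alpha]$.

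Every point of $\mathbb R^m$ is within distance $\alpha$ of the grid $Z=\Pi i+(2\alpha/\sqrt m)\mathbb Z^m$. A grid point $z$ *covers* a record $p$ if $\|z-\Pi p\|\le1+2\alpha$. Let $h_x(z)$ be the smaller of $t$ and the number of records that $z$ covers. Put
$$s(z,z')=\max\Bigl\{1,\Bigl\lceil\frac{\|z-z'\|}{1+3\alpha}\Bigr\rceil\Bigr\}.$$

A *grid route* is a sequence $z_0=\Pi i,z_1,\dots,z_L$ in $Z$ with $L\ge1$ and $h_x(z_L)=t$. It costs $\sum_{l=1}^L\bigl(t\,s(z_{l-1},z_l)-h_x(z_l)\bigr)$. Let $J(x,\Pi)$ be the least cost of a grid route, and define
$$F(x,\Pi)=\begin{cases}\min\{J(x,\Pi),\,(2N-|x|)_+\}&\Pi\text{ is faithful for }x,\\0&\text{otherwise,}\end{cases}$$
$$b(x)=\frac{\mathbb E_\Pi F(x,\Pi)}{1+2N\delta}.\tag{4}$$

**Lemma 4.5.** *The function $b$ in (4) is a surplus. If $|x|\le N$, then $b(x)\ge\min\{W_{(1+\eta)r}(x),N\}-\eta$.*

The proof is in Appendix A.7. The mechanism uses $b$ only through samples of $F\in[0,2N]$.

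**Construction 2.** $V_{\eta,N}$

1. Input $x$.
2. Draw $K$ from the Poisson distribution with mean $2\varepsilon N/(1+2N\delta)$.
3. Repeat $K$ times: draw a fresh $\Pi$, and with probability $F(x,\Pi)/(2N)$ return $g(x)$ and halt.
4. Return $1-g(x)$ with probability $\mathcal E(\mu_r(x))$, and $g(x)$ otherwise.

**Theorem 4.6** (accuracy and privacy of $V_{\eta,N}$). *Construction 2 is proper and $(\varepsilon,k)$-SP on all databases, and never has larger error than $U_{\lambda_k}$. If $|x|\le N$ and $B_x(i,(1+\eta)r)<t$, its error is at most*
$$e^{\varepsilon\eta}\,\mathcal E\bigl(\min\{\Delta_{(1+\eta)r}(x),N\}\bigr).$$
*Its expected running time is $O(|x|D)+(1+\varepsilon)\,D\,(2N/\eta)^{O(\eta^{-2}\log(2/\eta))}$.*

Step 4 is reached with probability exactly $e^{-\varepsilon b(x)}$, so the mechanism has the same distribution as $U_{\mu_r+b}$. Appendix A.8 gives the details.

## 5 LOWER BOUNDS

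We first show that the constant $8/3$ is forced by the information available. A *distance-based mechanism* is a rule whose output distribution depends only on $\varepsilon,\beta,k,r$ and the matrix of distances among $i$ and the records. Construction 1 is such a rule.

**Theorem 5.1** ($8/3$ is optimal). *Let $\varepsilon>0$, $k\ge1$, $\beta=k+50$, and $1\le c<8/3$. No distance-based mechanism is proper, $(\varepsilon,k)$-SP, and of stretch $c$ in every geodesic space. This remains true if its error may exceed the bound of Definition 3.4 by any constant factor.*

The proof, in Appendix A.9, places the same data in two spaces. Privacy in the first forces an error that is too large for the second.

The other two bounds are computational. A *polynomial-time mechanism* is one randomized algorithm that receives $D,\varepsilon,\beta,k,r,i,x$, all rational, and runs in expected polynomial time. We require it to be proper and $(\varepsilon,k)$-SP for each setting of the parameters. Call $x$ *$c$-isolated* if $B_x(i,cr)<t$ and $\Delta_{cr}(x)=\infty$. A mechanism of stretch $c$ never errs on such a database.

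**Theorem 5.2** (hardness). *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

(a) *For $1\le c<2$, no polynomial-time mechanism for $\ell_\infty^D$ has error at most $1/10$ on all $c$-isolated databases.*

(b) *Even for a fixed $\varepsilon>0$, no polynomial-time mechanism for $\ell_2^D$ has error at most $e^{-3\varepsilon}/4$ on all nonempty databases $x$ that are $\bigl(1+\frac1{4|x|^3}\bigr)$-isolated.*

Part (a) matches Theorem 4.4(b), and its proof uses $\varepsilon=1/\beta$. Part (b) excludes stretch $1$. It also shows that the running time in Theorem 4.6 cannot be made polynomial in $N$, $D$, and $1/\eta$ together. Both parts are proved in Appendix A.10.

## 6 RELATED WORK

The closest work is [3], from which we take the privacy definition, the family $U_\lambda$, and the use of Lipschitz lower bounds on $\Delta_r$. A sequel [4] gives a lookahead mechanism for other outlier models and conditions under which such constructions are optimal. D'Oliveira, Médard, and Sadeghi [7] show that $U_\Delta$ is the optimal balanced mechanism on any graph of databases. Asi and Duchi [2] develop the related inverse sensitivity mechanism. These optimality results take the distance to the opposite answer as given. We know of no earlier polynomial-time SP mechanism with a guarantee against the optimum in high dimension.

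Ghazi, Kumar, and Manurangsi [9] combine random projection, Kirszbraun's theorem, and lattice covers to find dense balls under differential privacy. Section 4.2 borrows this combination. In their setting, every projection maps neighboring databases to neighboring databases. Under SP this fails, which is why we pass to the expectation. Step 3 of Construction 2 is the Poisson method from exact simulation [6], and related Bernoulli factories are used in mechanism design [8].

Hopkins, Kamath, and Majid [10] obtain efficient private estimators by replacing a hard score with a low-sensitivity relaxation. Routes follow the same general plan with a different relaxation. Cohesive sets are graph cores, computed as in [13].

Finding a dense Euclidean ball is known to be NP-hard and to admit radius approximations [5, 16]. Our hardness proofs use clique encodings of a familiar kind, with a query placed so that the error of a private mechanism reveals the answer. Okada et al. [15] study differentially private counts of distance-based outliers, which is a different query.

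## 7 KEY TAKEAWAYS AND CONCLUSION

The accuracy guarantee of [3] can be improved in polynomial time without weakening sensitive privacy. The best stretch is $8/3$ for distance-based mechanisms on geodesic spaces. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is $2$ for the maximum norm. For the Euclidean norm it can be brought arbitrarily close to $1$, subject to the qualifications in Theorem 4.6.

Stretch compares against a larger radius and is not a constant-factor approximation of $\Delta_r$ itself. For queries with at least $\beta-k$ records within distance $cr$, we claim no optimality. The added accuracy also means that outlying records receive less protection than under $U_{\lambda_k}$, as the definition permits. Our results are theoretical, and reducing the running times is the main open problem.

## A APPENDIX

### A.1 Proof of Claim 1

(a) On a shortest path from $x$ to the opposite answer, the next-to-last database has $\lambda=1$. Hence $\lambda(x)\le\Delta_r(x)$. All errors are at most $1/(1+e^\varepsilon)$, so $U_\lambda$ is proper.

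On an edge where $g$ changes, both errors equal $1/(1+e^\varepsilon)$, and the privacy constraints hold. On any other edge, the errors $p,q$ are within a factor $e^\varepsilon$ of each other. Also
$$1-p\le1-e^{-\varepsilon}q\le e^\varepsilon(1-q),$$
where the second inequality is equivalent to $q\le e^\varepsilon/(1+e^\varepsilon)$. The same holds with $p$ and $q$ exchanged.

(b) Assume $\Delta_r(x)<\infty$, and let $y$ be a nearest database with $g(y)\ne g(x)$. Then $P(M(y)=g(y))\ge1/2$. Apply Definition 2.1 along a shortest path from $y$ to $x$. □

### A.2 Proof of Lemma 3.2

We verify the hypotheses of Claim 1(a). Clearly $\mu_r+b\ge1$. Consider an edge $\{x,y\}$ with $y=x+e_j$, so that $j$ is open for both databases.

If $d(i,j)>r$, then $\mu_r$ and $g$ do not change, and (S2) suffices.

If $d(i,j)\le r$, then $b(x)=b(y)=0$ by (S1), and $B=B_x(i,r)$ increases by one. There are three cases.

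- *$x_i>0$.* If $B=\beta$, then $g$ changes and $\mu_r=1$ at both ends. Otherwise $g$ does not change, and both databases fall under the same line of (2). Each term there changes by at most one; note that $t-B+x_i$ is unchanged if $j=i$.
- *$x_i=0$ and $j\ne i$.* Then $g$ does not change. Each of the first two lines of (2) changes by at most one. From $B=\beta-1$ to $B=\beta$ the value goes from $1$ to $2$, because $t\le\beta-1$.
- *$x_i=0$ and $j=i$.* Then $B\ge t$. If $B<\beta$, then $g$ changes and $\mu_r=1$ at both ends. Otherwise $g$ does not change, and $\mu_r$ goes from $2+B-\beta$ to $1+B-\beta$.

So Claim 1(a) applies. The comparison with $U_{\lambda_k}$ follows from $\mu_r+b\ge\lambda_k$. □

### A.3 Proof of Lemma 3.3

We may take $\rho=r$.

*Lower bound.* By Lemma 3.2 it suffices to show that $W_r$ is a surplus. A chain with $K=1$ gives (S1).

For (S2), let $y=x+e_j$ with $j$ open for $x$. Clearly $W_r(y)\le W_r(x)$. Take a chain for $y$. If no $u_l$ with $l\ge1$ is within $r$ of $j$, it is a chain for $x$ of the same cost. Otherwise take the first such $u_l$. Then $u_0,\dots,u_l,j$ is a chain for $x$ that costs at most one more.

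*Upper bound.* Assume $W_r(x)<\infty$ and take a cheapest chain. Let $a\ge1$ be the largest index with $d(u_a,i)\le r$. Then $u_a\ne i$. Indeed, if $a=K$, then $u_a$ is open and $i$ is not. If $a<K$, then $u_{a+1}$ is within $r$ of $u_a$ but not of $i$.

For $l=K,K-1,\dots,a+1$, insert $(t-B_x(u_{l-1},r))_+$ records at $u_l$. Each batch is inserted at an open site and makes the next site open. After at most $W_r(x)$ insertions, $u_a$ is open and the records within $r$ of $i$ are unchanged. Write $B=B_x(i,r)$.

If $x_i=0$, insert $t-B$ records at $u_a$ and then one at $i$. The query is now an anomaly, since $t+1\le\beta$.

If $x_i>0$, there are two ways to change the answer. We may insert $t-B+k+1$ records at $u_a$, raising the count to $\beta+1$. Alternatively, we may insert $t-B+x_i$ records at $u_a$ and then delete the $x_i$ copies of $i$. Each deletion leaves at least $t$ records within $r$ of $i$, so it follows an edge of $G_S$.

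By (3), the shorter option takes $\mu_r(x)$ steps. □

### A.4 Proof of Lemma 4.2

*(S1).* Suppose a site within distance $1$ of $i$ is open. Any $t$ records within distance $1$ of it form a $t$-cohesive set within distance $3$ of $o$. This gives a one-step route with $s_1=1$ and cost $0$.

*(S2).* Let $y=x+e_j$, and let $T$ be a set of $t$ records of $x$ within distance $1$ of $j$. The set $T$ is $t$-cohesive. Every route for $x$ is a route for $y$, so $H(y)\le H(x)$.

Conversely, take a route for $y$. If no $C_l$ contains the new record $j$, it is a route for $x$. Otherwise let $l$ be the first step with $j\in C_l$. Keep the earlier steps and discard the later ones, whose costs are nonnegative. We repair step $l$ as follows.

*Case $h_l=1$.* Replace step $l$ by a final step with length $s_l+1$, count $t$, set $T$, and any anchor in $T$. The bounds in (R1) and (R2) grow by at least one. They held for $j$, so they now hold for every $q\in T$. The cost of the step goes from $ts_l-1$ to $ts_l$.

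*Case $h_l\ge2$.* By cohesion, some $p\in C_l\setminus\{j\}$ is within distance $2$ of $j$. The set $C_l\setminus\{j\}$ is $(h_l-1)$-cohesive. Use it in step $l$, with count $h_l-1$, anchor $p$, and the same length. This raises the cost by one. Append a final step with length $1$, count $t$, and set $T$, which costs $0$. It is valid because every $q\in T$ satisfies
$$d(q,p)\le3,\qquad d(q,p_{l-1})\le s_l+3\le2(s_l+1).$$

In both cases we obtain a route for $x$, so $H(x)\le H(y)+1$.

*Computation.* Let $n=|x|$. If $s_{l-1}+s_l\ge4$, then (R2) for step $l$ follows from (R1) for steps $l-1$ and $l$. This has two consequences.

First, the options for step $l$ depend only on the state $(p_{l-2},p_{l-1},\min(s_{l-1},3))$, where (R2) is omitted if the last entry is $3$. Together with the initial state, there are $O(n^2)$ states.

Second, a length $s_l\ge3$ can be lowered to the least value, at least $3$, for which $C_l$ satisfies (R1). So only the $O(n)$ lengths in
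$$\{1,2,3\}\cup\{\lceil d(q,p_{l-1})\rceil-2: q\text{ a record}\}$$
that are positive need to be tried.

Given a state and a length, let $R$ be the set of records that satisfy (R1) and (R2). A union of $h$-cohesive sets is $h$-cohesive. Repeatedly deleting a record with the fewest neighbors within distance $2$ finds the largest $h$-cohesive subset of $R$, for all $h$ at once, in $O(n^2)$ time [13]. This gives the largest usable count $h_l\le t$ for each possible anchor.

All transitions are thus found in $O(n^5)$ operations. There are $O(n^4)$ of them and their costs are nonnegative. Dijkstra's algorithm computes $H(x)$, with any transition of count $t$ allowed to end the route. □

### A.5 Proof of Lemma 4.3

Fix a route. Place anchor $p_l$ at *position* $a_l=s_1+\dots+s_l$, with $a_0=0$. Give each integer position $a$ with $0<a<a_L$ the weight $t-h_l$ if $a=a_l$, and the weight $t$ if it holds no anchor. Since $h_L=t$, the weights sum to the cost of the route.

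For $0\le l<l'$ and $q\in C_{l'}$, we have
$$d(p_l,q)\le2(a_{l'}-a_l)+1,\qquad\text{and}\qquad d(p_l,q)\le4\ \text{ if }a_{l'}-a_l\le2.\tag{5}$$
For the first bound, walk back from $q$ two steps at a time using (R2). At most one single step remains, and (R1) bounds it by $s+2\le2s+1$, where $s$ is its length. The second bound is (R1) if $l'=l+1$, and (R2) if $l'=l+2$.

*Geodesic spaces.* Among the positions $0<a<a_L$, either the odd ones or the even ones carry at most half of the weight. Call the positions in that class *chosen*. Select $o$, the anchors at chosen positions, and $p_L$.

Let $p,p'$ be consecutive selected points, with $e$ chosen positions strictly between them. These $e$ positions hold no anchor, so each has weight $t$. The positions of $p$ and $p'$ differ by at most $2e+2$. By (5), $\Lambda=d(p,p')$ is at most $4$ if $e=0$, and at most $4e+5$ if $e\ge1$. In both cases
$$\Lambda-\tfrac43\le\tfrac83(2e+1).\tag{6}$$

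If $p\ne o$, choose on a geodesic from $p$ to $p'$ an *exit site* within $2/3$ of $p$ and an *entry site* within $2/3$ of $p'$, at distance $(\Lambda-4/3)_+$ from each other. If $p=o$, let the exit site be $i$. Choose the entry site on a geodesic from $i$ to $p'$, within $2/3$ of $p'$ and at distance $(\Lambda-5/3)_+$ from $i$.

Put $2e$ equally spaced sites between the exit site and the entry site. By (6), consecutive sites are within $8/3$ of each other. The entry and exit sites of one anchor are within $4/3$ of each other. Concatenate these pieces, ending at the entry site of $p_L$.

An entry or exit site of $p_l$ has at least $h_l$ records within distance $2+2/3$. So the sequence is an $8/3$-chain whose last site costs $0$. Every other site after $i$ is charged to a chosen position. Each chosen position pays for two sites, each costing at most its weight. The chain therefore costs no more than the route.

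*The maximum norm.* Let $S_l$ consist of the members of $C_l$ within distance $2$ of $p_l$, so $|S_l|\ge h_l$. Consider the triple $(i,0,0)$ and the triples $(q,a_l,2)$ for $1\le l\le L$ and $q\in S_l$. Any two of these triples $(q,a,\sigma)$ and $(q',a',\sigma')$ satisfy
$$\|q-q'\|_\infty\le\sigma+\sigma'+2|a-a'|.\tag{7}$$
Within one $S_l$, distances are at most $4$. Between $S_l$ and $S_{l'}$ with $l<l'$, (5) gives the bound $2+2(a_{l'}-a_l)+1$. Between $i$ and $q'\in S_{l'}$, it gives $d(o,q')-1\le2a_{l'}$.

Following McShane [14], define each coordinate $\nu$ of $u_a$, for $a=0,\dots,a_L$, by
$$u_a(\nu)=\min_{(q',a',\sigma')}\bigl(q'(\nu)+\sigma'+2|a-a'|\bigr).$$
Then $\|u_a-u_{a-1}\|_\infty\le2$. For each triple $(q,a,\sigma)$, the definition gives $u_a(\nu)\le q(\nu)+\sigma$, and (7) gives $u_a(\nu)\ge q(\nu)-\sigma$.

Thus $u_0=i$, and $S_l$ lies within distance $2$ of $u_{a_l}$. The sequence is a $2$-chain that costs at most the sum of the weights. □

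### A.6 Proof of Theorem 4.4(d)

Take $r=1$. By (3), $\mu_r(x)=t+1$. Since $t\ge2$, every route has a first step $l$ whose set contains a record other than $i$.

If $l=1$, then (R1) gives $s_1\ge\rho-1$, so this step costs at least $t(\rho-2)$. If $l>1$, then $C_{l-1}=\{i\}$, so step $l-1$ costs at least $t-1$. Also $s_l\ge\rho-2$, so step $l$ costs at least $t(\rho-3)$.

Hence $H(x)\ge t(\rho-2)-1$, and $\mu_r(x)+H(x)\ge t(\rho-1)$. □

### A.7 Proof of Lemma 4.5

We use two published results.

- (Achlioptas [1].) For a unit vector $v$ and $0<\alpha<1$,
$$P\bigl(\bigl|\|\Pi v\|^2-1\bigr|>\alpha\bigr)\le2e^{-\frac m2(\alpha^2/2-\alpha^3/3)}\le2e^{-m\alpha^2/12}.$$
- (Kirszbraun [11].) A Lipschitz map from a subset of one Euclidean space to another Euclidean space extends to the whole space with the same Lipschitz constant.

For a database with at most $2N$ records, a union bound shows that $\Pi$ is faithful except with probability $2N(2N+1)e^{-m\alpha^2/12}\le\delta$.

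*(S1).* Let $u$ be open for $x$ with $\|u-i\|\le1$. We show that $F(x,\Pi)=0$ for every $\Pi$, and may assume that $\Pi$ is faithful.

Restrict $\Pi$ to $i$ and the records, and extend this restriction to a $(1+\alpha)$-Lipschitz map $\varphi$ on $\mathbb R^D$. A grid point within $\alpha$ of $\varphi(u)$ covers $t$ records and is within $1+2\alpha$ of $\Pi i$. Hence $J(x,\Pi)=0$.

*(S2).* Let $y=x+e_j$ with $j$ open for $x$. If $|x|\ge2N$, then $b(x)=b(y)=0$. Otherwise, with probability at least $1-\delta$, the matrix $\Pi$ is faithful for $y$, and hence for $x$.

Fix such a $\Pi$. A grid point $z^*$ within $\alpha$ of $\Pi j$ covers $t$ records of $x$. Clearly $J(y,\Pi)\le J(x,\Pi)$. Take a grid route for $y$. If no $z_l$ with $l\ge1$ covers $j$, it is a grid route for $x$ of the same cost.

Otherwise cut the route after the first such $z_l$ and append $z^*$. Since $\|z_l-z^*\|\le1+3\alpha$, the new step costs $0$. Removing $j$ raises the cost of step $l$ by at most one and does not affect earlier steps. So $J(x,\Pi)\le J(y,\Pi)+1$.

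The caps $(2N-|x|)_+$ and $(2N-|y|)_+$ also differ by at most one. Therefore $|F(x,\Pi)-F(y,\Pi)|\le1$ for these $\Pi$. For all other $\Pi$ the difference is at most $2N$. The expectations differ by at most $1+2N\delta$, which proves (S2).

*Accuracy.* Let $|x|\le N$ and let $\Pi$ be faithful for $x$. The map $\Pi p\mapsto p$, on the images of $i$ and the records, is well defined and $(1-\alpha)^{-1}$-Lipschitz. Extend it to $\psi:\mathbb R^m\to\mathbb R^D$ with the same constant.

Given a grid route, divide each segment $z_{l-1}z_l$ into $s(z_{l-1},z_l)$ equal parts, and apply $\psi$ to all division points and endpoints. The resulting sequence starts at $i$. Its consecutive distances are at most
$$\frac{1+3\alpha}{1-\alpha}\le1+\eta .$$
The site $\psi(z_l)$ has at least $h_x(z_l)$ records within distance $1+\eta$, and every other site costs at most $t$. So the sequence is a $(1+\eta)$-chain that costs no more than the grid route.

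Put $w=\min\{W_{1+\eta}(x),N\}$. We have shown that $F(x,\Pi)\ge w$ with probability at least $1-\delta$. Hence
$$b(x)\ge\frac{(1-\delta)w}{1+2N\delta}\ge(1-3N\delta)w\ge w-3N^2\delta=w-\eta .\qquad\square$$

### A.8 Proof of Theorem 4.6

*Privacy and accuracy.* Let $\theta=2\varepsilon N/(1+2N\delta)$ and $p=\mathbb E_\Pi F(x,\Pi)/(2N)$. Step 4 is reached with probability
$$\mathbb E(1-p)^K=e^{-\theta p}=e^{-\varepsilon b(x)}.$$
The error is thus exactly $\mathcal E(\mu_r(x)+b(x))$. Lemmas 3.2 and 4.5 give the first assertion.

If $|x|\le N$ and $B_x(i,(1+\eta)r)<t$, then (3) and Lemmas 3.3 and 4.5 give
$$\mu_r(x)+b(x)\ge\min\{\Delta_{(1+\eta)r}(x),N\}-\eta .$$
This is the stated error bound.

*Running time.* If $|x|\ge2N$, then $F=0$ and no projection is needed. Otherwise faithfulness is checked directly.

The function $s$ satisfies the triangle inequality. So an intermediate point with $h_x(z)=0$ can be deleted from a grid route without raising its cost. Apart from the start, we only need grid points that cover a record.

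Consider the grid points that cover one given record. The cubes of side $2\alpha/\sqrt m$ centered at them have disjoint interiors and lie in a ball of radius $1+3\alpha\le11/8$. That ball has volume at most $(2\pi e/m)^{m/2}(11/8)^m$, so there are at most $(3/\alpha)^m$ such points.

They can be listed by a search from the nearest grid point, using single-coordinate moves. The search finds them all, because moving a coordinate toward that of the nearest grid point never increases the distance to the projected record.

Dijkstra's algorithm on at most $1+2N(3/\alpha)^m$ vertices now computes $J$. Finally, $m=O(\eta^{-2}\log(2N/\eta))$, and the expected number of repetitions is at most $2\varepsilon N$. □

### A.9 Proof of Theorem 5.1

Take $r=1$, and recall that $t=50$. For $L\ge2$, let $x$ consist of disjoint groups $S_1,\dots,S_L$ of distinct points. Let $|S_l|=40$ for $l<L$ and $|S_L|=50$, and let the query $i$ belong to $S_1$. For distinct $p\in S_l$ and $q\in S_{l'}$, set
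$$d(p,q)=|l-l'|+2 .$$
We realize these distances in two metric graphs, whose sites include all interior points of edges. Both are geodesic, and the correct answer is $1$ in both.

*The first space.* Take a path $v_1,\dots,v_L$ with unit edges, and attach each member of $S_l$ to $v_l$ by a unit edge. The chain $i,v_1,\dots,v_L$ costs $10(L-1)$, and $\mu_1(x)=51$. So $\Delta_1(x)\le10L+41$.

By Claim 1(b), a distance-based mechanism that is proper and SP in this space errs on this distance matrix with probability at least
$$\tfrac12e^{-\varepsilon(10L+41)}.\tag{8}$$

*The second space.* Join every pair of records $p,q$ by its own edge of length $d(p,q)$. The triangle inequality shows that this preserves their distances. Here $B_x(i,c)\le40<t$. We bound $W_c(x)$ from below.

Call a site *near* $S_l$ if its distance to some member of $S_l$ is less than $2/3$. Call it *remote* if it is near no group. Let $u$ lie on the edge $pq$.

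If $u$ is remote, every record other than $p$ and $q$ is at distance at least $2/3+2>c$. So $u$ costs at least $48$.

If $u$ is at distance less than $2/3$ from $p\in S_l$, a path of length at most $c$ through $p$ reaches only records of $S_l$. A path through $q$ has length more than $4/3$ on reaching $q$, so it reaches no further record. Thus $B_x(u,c)\le|S_l|+1$, and $u$ costs at least $9$ if $l<L$. In particular, every $c$-chain ends near $S_L$.

Define a function $f$ on the space, with $f=3l$ on $S_l$.

- On an edge between equal or consecutive groups, interpolate linearly. The slope is $0$ or $1$.
- On an edge between groups $e\ge2$ apart, keep $f$ constant within distance $2/3$ of each end, and interpolate linearly on the *middle part*. This part has length $e+2/3\ge8/3$, and the slope there is $3e/(e+2/3)<3$.

Any hop of a $c$-chain therefore changes $f$ by at most $8$. A shortest path between two near sites that enters a middle part must cross all of it, and is then longer than $c$. So a hop between two near sites changes $f$ by at most $8/3$.

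Cut a $c$-chain at its first site near $S_L$. There $f\ge3L-2/3$, while $f(i)=3$. Suppose that $Q$ near sites and $R$ remote sites lie strictly between $i$ and that site. Of the $Q+R+1$ hops, at most $2R$ have a remote endpoint. Hence
$$3L-\tfrac{11}3\le\tfrac83(Q+R+1)+\tfrac{16}3\cdot2R=\tfrac83(Q+5R+1).$$
The cost of the chain is at least
$$9Q+48R\ge9(Q+5R)\ge\tfrac{81}8L-22 .$$

By Lemma 3.3, $\mathcal E(\Delta_c(x))\le e^{-\varepsilon(81L/8-22)}$ in the second space. The mechanism has the same output distribution in both spaces. By (8), its error is at least $\frac12e^{\varepsilon(L/8-63)}\,\mathcal E(\Delta_c(x))$, and this factor is unbounded as $L$ grows. □

### A.10 Proof of Theorem 5.2

We reduce from deciding whether a graph on $n$ vertices has a clique of size $q$. In both reductions $k=1$, $t=q+1$, $\beta=q+2$, and the query occurs once and is an anomaly.

The error on yes-instances will exceed the error on no-instances by a constant. Running the mechanism a constant number of times, with a polynomial cutoff justified by Markov's inequality, then puts the clique problem in BPP.

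*(a)* Take $r=1$ and $\varepsilon=1/\beta$. For each vertex $a$, define $v_a\in\mathbb R^n$ by $v_a(a)=2$, by $v_a(a')=0$ if $a'$ is adjacent to $a$, and by $v_a(a')=-2$ otherwise. Let $x$ consist of these points and $i=0$. Then $B_x(i,c)=1<t$.

Suppose $S$ is a $q$-clique. The vector that is $1$ on $S$ and $-1$ elsewhere is within distance $1$ of $i$ and of every $v_a$ with $a\in S$. It is therefore open, and $\Delta_1(x)=\mu_1(x)=t+1=\beta$. By Claim 1(b), the error is at least $1/(2e)>0.18$.

Suppose there is no $q$-clique. Nonadjacent vertices give points at distance $4>2c$. So a ball of radius $c$ holds at most $q-1$ of the $v_a$, and at most $q<t$ records in all. Then $x$ is $c$-isolated, and the error is at most $0.1$.

*(b)* We may assume $8\le q\le n$. Let $v_a$ be the edge-incidence vector of vertex $a$, padded with private coordinates so that it has exactly $n$ ones. For $a\ne a'$, the inner product $\langle v_a,v_{a'}\rangle$ is $1$ if they are adjacent and $0$ otherwise.

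Let $S$ be a set of $q$ vertices spanning $e(S)$ edges, and let $\bar v_S$ be the centroid of their vectors. The mean squared distance from these vectors to any point is at least
$$n-\|\bar v_S\|^2=n-\frac{qn+2e(S)}{q^2}.\tag{9}$$
Put $\sigma=(n+q-1)/q\in[1,n/4]$. If $S$ is a clique, then $\|\bar v_S\|^2=\sigma$ and $\|v_a-\bar v_S\|^2=n-\sigma$ for each $a\in S$. Otherwise (9) is at least $n-\sigma+2/q^2$.

Choose a rational $r$ of polynomial bit length with $n-\sigma\le r^2\le n-\sigma+1/q^2$. Then $3n/4\le r^2\le n$. Using one new coordinate with unit vector $e_0$, put
$$i=\tfrac34re_0,\qquad z=\tfrac74re_0 .$$
Let $x$ consist of all the $v_a$, one copy of $i$, and $q-1$ copies of $z$. Let $r'=\bigl(1+\frac1{4|x|^3}\bigr)r$. Since $|x|\ge n\ge8$,
$$r'^2\le r^2+\frac{3}{4n^2}<n-\sigma+\frac2{q^2},\qquad r'^2<\frac{65}{64}r^2 .$$
Moreover,
$$\|i-v_a\|^2\ge\tfrac{25}{16}r^2>r'^2,\qquad\|z-v_a\|^2\ge\tfrac{65}{16}r^2>4r'^2 .$$
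In particular, $B_x(i,r)=B_x(i,r')=q=t-1$.

Suppose $S$ is a $q$-clique. Then
$$\|\bar v_S-i\|^2=\sigma+\tfrac9{16}r^2\le\bigl(\tfrac13+\tfrac9{16}\bigr)r^2<r^2 .$$
So $\bar v_S$ is within $r$ of $i$ and of the $q$ clique vectors, and it is open. Thus $\Delta_r(x)=\mu_r(x)=3$, and the error is at least $e^{-3\varepsilon}/2$.

Suppose there is no $q$-clique. A ball of radius $r'$ that contains $z$ contains no $v_a$, so it holds at most $q$ records. By (9), any other ball of that radius holds at most $q-1$ of the $v_a$, together with possibly $i$. No ball of radius $r'$ holds $t$ records. Hence $x$ is $(r'/r)$-isolated, and the error is at most $e^{-3\varepsilon}/4$. □
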